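# Coefficient Thresholding without Spurious Solutions: Oracle Rates and a Sharp Constraint Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust regression with coefficient thresholding minimizes a group-penalized pseudo-Huber loss of smoothly thresholded coefficients over a Euclidean ball. Its existing guarantee is the error $\sqrt{s\log p/n}$ at stationary points, with uniqueness for $n\gtrsim s\log^2p$. The constants depend on the threshold $\eta$, the smoothing width $\tau$ and the radius $r$. We prove bounds whose constants are free of all three. For suitable tuning, the stationary point is unique once $n\gtrsim s\log(ep/s)$, and it attains the oracle rate $\sqrt{s/n}$ on strong signals. We then determine when the constraint creates spurious solutions. If $A$ is the root mean square signal, the boundary of the ball contains no Karush–Kuhn–Tucker point once $r\gtrsim\eta\sqrt s\,(1+A/\tau)^{2/3}$. A matching example shows that this radius is sharp up to a constant. Above it, composite gradient descent reaches the global minimizer from every starting point. The errors need neither moments nor symmetry.

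***Keywords—*** Landscape analysis; Nonconvex optimization; Oracle inequality; Robust regression; Thresholding function.

## 1 Introduction

Regression on images involves many correlated predictors and, often, a response with outliers. For such data Liu, Zhang, Xue, Song and Kang (2021) proposed robust regression with coefficient thresholding (RCT). Each coefficient is multiplied by a smoothed indicator that its magnitude exceeds $\eta$. A penalized robust loss is then minimized over a ball of radius $r$. With $n$ observations and $s$ active predictors among $p$, their main result, Theorem 2, bounds the error of every stationary point by a multiple of $\sqrt{s\log p/n}$. It also gives uniqueness of the solution, for which they ask $n\gtrsim s\log^2p$. Statement numbers refer throughout to their arXiv version.

That theorem leaves three questions open. First, its rate is that of the Lasso, so it shows no gain from thresholding. Second, its constants depend on $\eta$, $r$ and the smoothing width $\tau$, while its assumptions force $s\le r^2/\eta^2$. It therefore describes neither sharp thresholding nor growing sparsity. Third, stationarity there means that zero is a subgradient of the objective. A projected algorithm can also stop on the boundary of the ball, at a Karush–Kuhn–Tucker (KKT) point with a positive multiplier.

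The general theory of nonconvex estimation does not settle these questions. Mei, Bai and Montanari (2018) and Zhang, Mei, Shi and Xu (2019) treat nonconvex losses with an $\ell_1$ penalty. They obtain the Lasso rate, and uniqueness for $n\gtrsim s\log^2p$. Elsener and van de Geer (2019) give oracle inequalities for stationary points under norm penalties. Loh and Wainwright (2015, 2017) cover all KKT points of folded concave programs on an $\ell_1$-ball of radius $R\ge\|\beta^\star\|_1$. They require $n\gtrsim R^2\log p$, which is $s^2\log p$ for coefficients of order one, and their uniqueness proof needs incoherence or strong signals. Loh (2017) treats robust losses near the truth, with the same restriction on $R$ at the usual penalty level. Feng and Zhang (2019), for least squares, and Pan, Sun and Zhou (2021), for the Huber loss, reach the oracle rate at a sample size linear in $s$. Their results concern solutions reached from the origin along particular paths.

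We analyze the RCT program itself, over its whole feasible set. Take the noise scale and the failure probability to be constants. Let $\ell\asymp\log(ep/s)$, and let $A$ be the root mean square signal. For $r\lesssim\eta\sqrt{n/\ell}$ and a suitable penalty level, we prove the following.

(i) If $\tau\gtrsim\sqrt{\ell/n}$, every stationary point has error $\sqrt{s/n}$ plus an explicit bias that vanishes as $\tau$ becomes small relative to the signals and to $\eta$. No upper bound on the spectrum of the design is needed.

(ii) If the spectrum is also bounded, the stationary point is unique for $n\gtrsim s\ell$, with no condition on signal strength.

(iii) If in addition $r\gtrsim\eta\sqrt s(1+A/\tau)^{2/3}$ and $\tau A\le\eta^2$, there is no other KKT point. Composite gradient descent then finds the solution from any start.

(iv) The lower bounds on $r$ and $\tau$ cannot be improved in order.

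For strong signals of comparable sizes, these results give a single KKT point with error $\sqrt{s/n}$ when $n\gtrsim s\ell^{4/3}$, however large the signals are. To our knowledge, no earlier result for a robust loss combines the oracle rate with uniqueness over the whole feasible set at such a sample size.

Several ingredients are borrowed. Reparametrization is known to induce nonconvex penalties (Hoff 2017; Liu et al. 2021, Remark 2). The comparison of curvature with concavity, and the count of false selections, follow Zhang and Huang (2008), Zhang (2010) and Loh and Wainwright (2015). The penalty level $\sqrt{\log(ep/s)/n}$ is handled as in Sun and Zhang (2013), and the curvature bound uses the small-ball method of Mendelson (2015). The new step is the analysis of the constraint. In thresholded coordinates the ball is a nonconvex sparsity constraint, and we control its Lagrange multiplier by an interpolation inequality.

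Section 2 describes the estimator and the penalty it induces. Section 3 states the statistical guarantees, the lower bounds and the computational guarantee. Section 4 concludes, and the Appendix contains all proofs.

## 2 Methodology

### 2.1 The Estimator and its Solutions

We observe i.i.d. pairs with $y_i=x_i^T\beta^\star+\varepsilon_i$, and $X$ is the $n\times p$ design matrix. The coordinates are partitioned into groups $b$ of size at most $d$. Let $S$ be the set of groups on which $\beta^\star$ is nonzero, and let $s=|S|\ge1$. We write $v_S$ for the corresponding subvector and $\|\cdot\|$ for the Euclidean norm.

For $0<\tau\le\eta$, define
$$g(u)=1+\frac1\pi\arctan\frac{u-\eta}{\tau}-\frac1\pi\arctan\frac{u+\eta}{\tau},\qquad G(u)=ug(u).$$
We apply $G$ to vectors coordinatewise and write $D_G(\beta)=\mathrm{diag}\{G'(\beta_j)\}$. Let $L(a)=\omega^2\{\sqrt{1+a^2/\omega^2}-1\}$ and $\psi=L'$. Put
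$$\mathcal L(\xi)=\frac1n\sum_{i=1}^nL(y_i-x_i^T\xi),\qquad \widehat R_n(\beta)=\mathcal L(G(\beta)).$$
The RCT program is
$$\min_{\|\beta\|\le r}\ F(\beta),\qquad F(\beta)=\widehat R_n(\beta)+\lambda\sum_b\|\beta_b\|. \tag{1}$$
The estimate of $\beta^\star$ is $G(\hat\beta)$, and we write $\tilde\beta^\star=G^{-1}(\beta^\star)$. Two derived quantities will be used throughout:
$$g_0=g(0)=\frac2\pi\arctan\frac\tau\eta,\qquad \lambda_0=\frac{\lambda}{g_0}.$$

A feasible $\beta$ is a *KKT point* if
$$\nabla\widehat R_n(\beta)+\lambda z+\nu\beta=0 \tag{2}$$
for some subgradient $z$ of $\sum_b\|\beta_b\|$ and some $\nu\ge0$ with $\nu(r-\|\beta\|)=0$. Every local minimizer of (1) is a KKT point. Following Liu et al. (2021) and Mei et al. (2018), we call $\beta$ *stationary* if (2) holds with $\nu=0$. We say *near-KKT* and *near-stationary* if the left side of (2) is only required to have norm at most $g_0\omega\sqrt{s/n}$.

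### 2.2 The Induced Penalty

In the coordinates $\xi=G(\beta)$ the loss is convex, and group $b$ carries the penalty $P_b(\xi)=\lambda\|G^{-1}(\xi_b)\|$. The vector $q=\lambda D_G(\beta)^{-1}z$ plays the role of its subgradient.

**Lemma 1.** *The function $G$ is an odd increasing bijection with the following properties.*

*(a) $G'\ge g\ge g_0$ and $\tau/(2\eta)\le g_0\le2\tau/(\pi\eta)$.*

*(b) If $|u|\le\eta/2$, then $g(u)\le\tau/\eta$ and $G'(u)\le2\tau/\eta$. Also, $g(u)\ge1/2$ if and only if $u^2\ge\eta^2-\tau^2$. In particular, $|u|\le\max\{\eta,2|G(u)|\}$.*

*(c) $G'\le\pi(\tau+|G|)^2/(\tau\eta)$ everywhere, and $G'\ge4G^2/(\pi\tau\eta)$ wherever $g\le1/2$. Consequently,*
$$\frac{\tau^2}{2\pi(\tau+|G|)^2}\le\frac{g_0}{G'}\le\min\Big\{1,\frac{\tau^2}{G^2}+\frac{2\tau}{\eta}\Big\}. \tag{3}$$

*(d) $P_b$ is $\lambda_0$-Lipschitz, $\|q_b\|\le\lambda_0$, and $q_j\xi_j\ge0$ for all $j$. With $\mu=8\lambda_0/\tau$, every $\xi'$ satisfies*
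$$P_b(\xi')\ge P_b(\xi)+\langle q_b,\xi'_b-\xi_b\rangle-\frac\mu2\|\xi'_b-\xi_b\|^2. \tag{4}$$

**Remark 1.** The effective penalty level is $\lambda_0$, and the slope starts to decay at $|\xi_j|\asymp\tau$. A coefficient $\xi_j$ above $\tau$ uses at least $\eta^2/4$ of the budget $r^2$. Thus $r^2/\eta^2$ acts as a sparsity bound.

## 3 Theoretical Properties

### 3.1 Statistical Guarantee

Let $\Sigma=\mathbb E[xx^T]$, $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$ and $\phi=\lambda_{\max}(\Sigma)$.

**Assumption 1.**

*(a) $\Sigma_{jj}\le1$ for all $j$, and $\|x^Tv\|_{\psi_2}\le K\|v\|_\Sigma$ for all $v$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.*

*(b) $\Sigma\succeq\gamma I$ for some $\gamma>0$.*

*(c) $\mathbb E[\psi(\varepsilon)x]=0$, and $\mathbb P(|\varepsilon|\le\omega\mid x)\ge\alpha>0$ almost surely.*

With predictors scaled so that their sub-Gaussian parameter is one and errors independent of the predictors, the assumptions of Liu et al. (2021) imply these, and also $\phi\le1$. Parts (a) and (b) allow compound symmetry, where $\phi\asymp p$. The identity in (c) holds for conditionally symmetric errors. It also holds for arbitrary errors that are independent of centered predictors. We do not assume $\eta\le\min_{\beta_j^\star\ne0}|\beta_j^\star|$.

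**All constants below depend only on $(K,\gamma,\alpha,d)$.** Fix $\delta\in(0,1)$ and put
$$\ell=\log\frac{ep}{s\delta},\qquad A=\frac{\max\{\|\beta^\star\|,\|\beta^\star\|_\Sigma\}}{\sqrt s},\qquad \Omega(v)=\sum_{b\notin S}\|v_b\|.$$

#### 3.1.1 The Landscape of the Empirical Risk

For constants $c_0,\rho,C_0$, define
$$\mathcal C=\{v:\|v\|_1\le c_0\sqrt{n/\ell}\,\|v\|_\Sigma\},\qquad \Psi(t)=\min\{t^2,\rho\omega t\},$$
$$\lambda_*=C_0\omega\sqrt{\ell/n},\qquad \zeta=C_0\omega\sqrt{s\log(e/\delta)/n}.$$
Note that $\zeta\le\lambda_*\sqrt s$. Let $Z=-\nabla\mathcal L(\beta^\star)$ and
$$\mathcal B(u,v)=\mathcal L(\beta^\star+u+v)-\mathcal L(\beta^\star+u)-\langle\nabla\mathcal L(\beta^\star+u),v\rangle .$$

**Lemma 2.** *Under Assumption 1 there are constants $c_0,\kappa,\rho\in(0,1)$ and $C_0\ge1$ such that, if $n\ge C_0s\ell$, the following hold on an event $\mathcal E$ of probability at least $1-\delta$.*

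*(a) $\|Xv\|\le2\sqrt n\,\|v\|_\Sigma$ for all $v\in\mathcal C$.*

*(b) $\mathcal B(u,v)\ge\kappa\Psi(\|v\|_\Sigma)$ whenever $v\in\mathcal C$ and $\|Xu\|\le2\rho\omega\sqrt n$.*

*(c) $\|Z_S\|+\{\sum_b(\|Z_b\|-\lambda_*/2)_+^2\}^{1/2}\le\zeta$.*

*(d) For all $v\in\mathbb R^p$,*
$$\mathcal L(\beta^\star+v)-\mathcal L(\beta^\star)\ge\kappa\Psi(\|v\|_\Sigma)-\lambda_*\Omega(v)-\zeta\|v\|. \tag{5}$$

The event $\mathcal E$ does not involve $(\lambda,\tau,\eta,r)$. Theorems 1–3 therefore hold simultaneously for all admissible values of these parameters, including data-driven ones.

#### 3.1.2 Oracle Inequality

For a sufficiently large constant $C_1$, we require
$$C_1\omega\sqrt{\frac\ell n}\le\lambda_0\le\frac{\omega}{C_1\sqrt s},\qquad r\le\frac{\eta}{C_1}\sqrt{\frac n\ell}. \tag{6}$$
Such a $\lambda_0$ exists exactly when $n\ge C_1^4s\ell$. For $b\in S$, let $\beta_{(b)}$ be the smallest nonzero magnitude in $\beta^\star_b$. Define
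$$w=\sum_{b\in S}\min\Big\{1,\ \frac{\tau^2}{\beta_{(b)}^2}+\frac{2\tau}{\eta}\Big\}^2\ \le\ s .$$
This is an effective number of weak groups.

**Theorem 1.** *Suppose that Assumption 1 and (6) hold. There is a constant $C_2$ such that the following hold on $\mathcal E$.*

*(a) For every $\tau\in(0,\eta]$, every near-stationary point satisfies*
$$\|G(\hat\beta)-\beta^\star\|_\Sigma\le C_2\Big(\lambda_0\sqrt s+\frac{\omega r}{\eta}\sqrt{\frac\ell n}\Big).$$

*(b) If $\tau\ge C_1\lambda_0$, every near-stationary point satisfies*
$$\|G(\hat\beta)-\beta^\star\|_\Sigma\le C_2\Big(\omega\sqrt{\frac{s\log(e/\delta)}{n}}+\lambda_0\sqrt w\Big). \tag{7}$$

*(c) If $\tau\ge C_1\lambda_0$ and $n\ge C_1\phi s\ell$, there is at most one stationary point. It selects at most $C_2\phi\{w+s\log(e/\delta)/\ell\}$ inactive groups. If also $r\ge\|\tilde\beta^\star\|+\eta\sqrt s$, it exists and is the unique global minimizer of (1).*

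**Remark 2.** We have $\|\hat\beta-\tilde\beta^\star\|\le\|G(\hat\beta)-\beta^\star\|_\Sigma/(g_0\sqrt\gamma)$. Moreover, the conditions $\eta\le\min_{\beta^\star_j\neq0}|\beta_j^\star|$ and $r\ge3\|\tilde\beta^\star\|$ of Liu et al. (2021) imply the radius condition in (c). For fixed $\tau\le\eta$ and $r$, Theorem 1 thus contains their Theorem 2, with $s\log(ep/s)$ in place of $s\log^2p$. For $r\asymp\eta\sqrt s$ and the smallest $\lambda_0$, part (a) gives the minimax rate $\sqrt{s\log(ep/s)/n}$ (Raskutti, Wainwright and Yu 2011), uniformly as $\tau\to0$.

The next theorem extends these conclusions to all KKT points.

**Theorem 2.** *Suppose that Assumption 1 and (6) hold, that $\tau\ge C_1\lambda_0$ and $\tau A\le\eta^2$, and that*
$$r\ge C_1\,\eta\sqrt s\,\Big(1+\frac A\tau\Big)^{2/3}. \tag{8}$$
*On $\mathcal E$, every near-KKT point has $\|\hat\beta\|\le r/2$ and satisfies (7). If also $n\ge C_1\phi s\ell$, then (1) has exactly one KKT point, which is its global minimizer.*

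Let $\beta_{\min}=\min_{b\in S}\beta_{(b)}$. The two theorems yield an explicit range of $\tau$ with the oracle rate.

**Corollary 1.** *Under Assumption 1, take $\lambda_0=C_1\omega\sqrt{\ell/n}$, any $\eta\ge A\ell^{1/4}$, and $r=\eta\sqrt{n/\ell}/C_1$. There is a constant $C_3$ such that, for $n\ge C_3\phi s\ell$, the following hold on $\mathcal E$.*

*(a) If $C_1\lambda_0\le\tau\le\beta_{\min}\ell^{-1/4}$, there is exactly one stationary point. It is the unique global minimizer, and*
$$\|G(\hat\beta)-\beta^\star\|_\Sigma\le C_3\,\omega\sqrt{s\log(e/\delta)/n}.$$

*(b) If also $\tau\ge C_3A(s\ell/n)^{3/4}$, it is the only KKT point.*

**Remark 3.** The range in (a) is nonempty when $\beta_{\min}\gtrsim\omega\ell^{3/4}/\sqrt n$. The range in (b) is nonempty when, in addition, $n\gtrsim s\ell^{4/3}(A/\beta_{\min})^{4/3}$. This sample size does not change when $\beta^\star$ is scaled up. No irrepresentable condition is used.

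### 3.2 Sharpness of the Conditions

We first show that (8) is sharp. Let $d=1$ and $p=s+N$. Let $x\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal, $\Sigma_{jl}=1/(2\sqrt{sN})$ between each active and each inactive coordinate, and zeros elsewhere. Its eigenvalues lie in $[1/2,3/2]$. Let $\varepsilon\sim N(0,\omega^2)$ be independent of $x$, and let $\beta^\star=A\mathbf 1_S$.

**Proposition 1.** *Fix $\eta\ge A$ and $\tau$, and suppose that $144s\le N\le s(A/\tau)^{4/3}/64$. There is a radius $r$ with*
$$\max\{3\|\tilde\beta^\star\|,\ \eta\sqrt N/2\}\le r\le\eta\sqrt{N+s}$$
*for which the following holds. If $n\to\infty$ and $\lambda\to0$, then with probability tending to one, (1) has a local minimizer with $0<G(\hat\beta_j)\le\tau/2$ for all $j\in S$.*

**Remark 4.** This local minimizer misses every signal. The largest admissible $N$ gives $r\ge\eta\sqrt s(A/\tau)^{2/3}/17$. For large $n$, all hypotheses of Theorem 2 other than (8) can be met. Hence (8) cannot be weakened by more than a constant factor.

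With $\eta=A$, the example also satisfies the assumptions of Liu et al. (2021). Their Theorem 2(a) therefore does not extend to all local minimizers of (1). The proof also produces a point at which the population risk $R$ has $\langle\beta-\tilde\beta^\star,\nabla R(\beta)\rangle<0$, contrary to their Lemma 1(a). We do not use that lemma.

The next result concerns the condition on $\tau$ and the bias term.

**Proposition 2.** *Let $d=1$, $x\sim N(0,I_p)$ and $\beta^\star=A\mathbf 1_S$, with independent $\varepsilon\sim N(0,\omega^2)$. Suppose that (6) holds. There is a constant $c>0$ such that each statement below holds with probability at least $1-2\delta$.*

*(a) Suppose that $\lambda_0\ge C_1\omega\sqrt{\log(ep/\delta)/n}$, $A=\lambda_0/2$, $\eta\ge\lambda_0$, $r\ge\eta\sqrt s$ and $\tau\le c\lambda_0$. Then the origin is a stationary point and a strict local minimizer, but not a global one.*

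*(b) Suppose that $C_1\lambda_0\le\tau\le A$. Then every stationary point satisfies*
$$\|G(\hat\beta)-\beta^\star\|\ge c\lambda_0\sqrt s\,\tau^2/A^2-\zeta .$$

**Remark 5.** In (a) the KKT point is not unique. The error $\lambda_0\sqrt s/2$ of the origin also violates (7) when $\tau/\lambda_0\to0$ and $p\to\infty$. Part (b) shows that the bias in (7) is attained for $\tau\le A\le\sqrt{\tau\eta}$, once it dominates $\zeta$. In particular, under (6) and $\tau\ge C_1\lambda_0$, the signal level $\omega\ell^{3/4}/\sqrt n$ in Remark 3 cannot be lowered in order.

### 3.3 Computational Guarantee

Let $\mathcal S_t$ denote group soft thresholding at level $t$, and let $\pi_r$ be the projection onto the ball. Liu et al. (2021) solve (1) by composite gradient descent (Nesterov 2013):
$$\beta^{(k+1)}=\pi_r\Big(\mathcal S_{h\lambda}\big(\beta^{(k)}-h\nabla\widehat R_n(\beta^{(k)})\big)\Big).$$
We take $1/h$ to be at least the Lipschitz constant of $\nabla\widehat R_n$ on the ball.

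**Theorem 3.** *Under the conditions of Theorem 2, the following hold on $\mathcal E$ for every feasible $\beta^{(0)}$.*

*(a) Let $k\ge\max\{1,\,8n(F(\beta^{(0)})-\min F)/(hg_0^2\omega^2s)\}$. The iterate that ends the shortest of the first $k$ steps satisfies (7).*

*(b) If $n\ge C_1\phi s\ell$, the iterates converge to the unique global minimizer.*

Under these conditions, part (a) answers the question about near-stationary solutions raised in the conclusion of Liu et al. (2021).

## 4 Conclusion

Coefficient thresholding attains the oracle rate on strong signals. Its landscape has a single KKT point when the width and the radius exceed explicit thresholds, and both thresholds are sharp in order.

Some limits remain. The arctangent smoothing needs signals larger by a factor $\ell^{1/4}$ than the folded concave method of Pan et al. (2021). Our uniqueness result uses the largest eigenvalue of $\Sigma$, although the error bounds need no upper limit on it. We have not shown that the upper limit on $r$ in (6) is necessary. Nor have we treated $\tau>\eta$, growing groups or redescending losses.

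## Appendix: Proofs

Dividing $y,\beta,\tau,\eta,r,\lambda$ by $\omega$ divides $F$ by $\omega^2$, so we take $\omega=1$. Then $|\psi|\le1$ and $\psi'(a)=(1+a^2)^{-3/2}$. The generic constants $C,c$ do not depend on $C_1$, which is chosen last.

### A. Proof of Lemma 1

Let $u\ge0$ and $\vartheta=\pi g(u)$, and let arccot take values in $(0,\pi)$. Then
$$\vartheta=\operatorname{arccot}\frac{\eta-u}{\tau}+\operatorname{arccot}\frac{\eta+u}{\tau}\in(0,\pi),\qquad \cot\vartheta=\frac{\eta^2-\tau^2-u^2}{2\tau\eta}.$$
So $g$ increases on $[0,\infty)$, and $g\ge1/2$ exactly when $u^2\ge\eta^2-\tau^2$. Differentiating gives
$$G'=g+W,\qquad W=\frac{u^2\sin^2\vartheta}{\pi\tau\eta},\qquad G''=\frac{3W+2\pi W^2\cot\vartheta}{u}.$$
Part (a) follows, using $\pi t/4\le\arctan t\le t$ on $[0,1]$.

Since $\sin\vartheta\le\pi g$, we have $W\le\pi G^2/(\tau\eta)$. If $g\le1/2$, then $\sin\vartheta\ge2g$, so $W\ge4G^2/(\pi\tau\eta)$.

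For $u\le\eta/2$, the bound $\operatorname{arccot}t\le1/t$ gives $g\le8\tau/(3\pi\eta)\le\tau/\eta$. Then $G\le\tau/2$ and $G'\le(1+\pi/4)\tau/\eta$, which proves (b).

For $u>\eta/2$ we have $g\le2G/\eta$. So $g\le(\tau+2G)/\eta$ for all $u\geq0$, and the first bound in (c) follows. The bounds (3) follow from these and (a), using $g_0/G'\le2g_0$ when $g>1/2$.

For (d), the first three claims follow from $G'\ge g_0$ and $\|z_b\|\le1$, and from $z_j\beta_j\ge0$. Next, $\sqrt W/u=\sin\vartheta/\sqrt{\pi\tau\eta}$, so
$$|G''|\le\frac{\sqrt W\,(3\sin\vartheta+2\pi W)}{\sqrt{\pi\tau\eta}}\le3\sqrt{\frac{\pi}{\tau\eta}}\,(G')^{3/2}.$$
Hence
$$|(G^{-1})''|=\frac{|G''|}{(G')^3}\le\frac{3\sqrt\pi}{g_0\sqrt{g_0\tau\eta}}\le\frac{8}{g_0\tau}.$$
Finally, $P_b(\xi')-P_b(\xi)\ge\lambda\langle z_b,G^{-1}(\xi'_b)-\beta_b\rangle$. Taylor's formula in each coordinate, with $|z_j|\le1$, gives (4). ∎

### B. Proof of Lemma 2

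If $\mathbb P(|Y|>t)\le2e^{-t^2/\sigma^2}$ for all $t\ge0$, integration gives
$$\mathbb E(|Y|-\sigma\sqrt\ell)_+^2\le2\sigma^2e^{-\ell}\le2\sigma^2s\delta/p. \tag{9}$$
Let $T=\{v\in\mathcal C:\|v\|_\Sigma=1\}$. Let $Y$ be a random vector whose coordinates have sub-Gaussian norms at most $C$. We have
$$|\langle Y,v\rangle|\le t\|v\|_1+\Big\{\sum_j(|Y_j|-t)_+^2\Big\}^{1/2}\|v\|.$$
Taking $t=C\sqrt\ell$ and using (9) gives
$$\mathbb E\sup_{v\in T}|\langle Y,v\rangle|\le C(c_0\sqrt n+\sqrt s). \tag{10}$$
Below, $c_0$ is chosen small and then $C_0$ large.

*(a)* We use the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin (2017). Suppose that $M$ has $n$ independent isotropic rows of sub-Gaussian norm at most $K$. Let $U$ be a subset of the unit sphere with Gaussian width $\mathsf w(U)$. Then, with probability at least $1-e^{-t^2}$,
$$\sup_{u\in U}\big|\|Mu\|-\sqrt n\big|\le CK^2\{\mathsf w(U)+t\}.$$
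Apply this with $M=X\Sigma^{-1/2}$, $U=\Sigma^{1/2}T$ and $t^2=\log(4/\delta)$. Bound the width by (10) with $Y\sim N(0,\Sigma)$. This gives (a) with probability at least $1-\delta/4$.

*(b)* Let $\chi(a)=\min\{1,(4|a|-1)_+\}$. By the Paley–Zygmund inequality and Assumption 1, there is a constant $p_0>0$ such that
$$\mathbb E\big[\mathbf 1\{|\varepsilon|\le1\}\chi(x^Tv)\big]\ge2p_0\qquad\text{for all }v\in T.$$
The function $\chi$ is 4-Lipschitz and vanishes at zero. Apply symmetrization and contraction, and then (10) with $Y=n^{-1/2}\sum_i\sigma_ix_i$ for Rademacher signs $\sigma_i$. The expected uniform deviation of the empirical mean over $T$ is at most $C(c_0+\sqrt{s/n})$.

By the bounded differences inequality, the following then holds with probability at least $1-\delta/4$. For every $v\in\mathcal C$, at least $p_0n$ indices satisfy $|\varepsilon_i|\le1$ and $|x_i^Tv|\ge\|v\|_\Sigma/4$.

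Put $\rho=\sqrt{p_0/32}$ and $\kappa=5^{-3/2}p_0/64$. If $\|Xu'\|\le4\rho\sqrt n$, at most $p_0n/2$ indices have $|x_i^Tu'|>1$. Since $\psi'\ge5^{-3/2}$ on $[-2,2]$, we get
$$v^T\nabla^2\mathcal L(\beta^\star+u')v\ge2\kappa\|v\|_\Sigma^2 .$$
If $\|v\|_\Sigma\le\rho$, part (a) shows that this applies along the segment from $u$ to $u+v$. Hence $\mathcal B(u,v)\ge\kappa\|v\|_\Sigma^2$. The case $\|v\|_\Sigma>\rho$ follows because $a\mapsto\mathcal B(u,av)$ is convex and vanishes at zero.

*(c)* Each $Z_j=n^{-1}\sum_i\psi(\varepsilon_i)x_{ij}$ is an average of centered terms, so its sub-Gaussian norm is at most $C/\sqrt n$. Thus $\|Z_S\|^2$ has sub-exponential norm at most $Cs/n$. It follows that $\|Z_S\|\le\zeta/2$ with probability at least $1-\delta/4$.

Also,
$$(\|Z_b\|-\sqrt d\,t)_+^2\le\sum_{j\in b}(|Z_j|-t)_+^2 .$$
Take $t=\lambda_*/(2\sqrt d)$. By (9) and Markov's inequality, the sum over all groups is at most $Cs/n\le\zeta^2/4$ with probability at least $1-\delta/4$.

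*(d)* The left side of (5) equals $\mathcal B(0,v)-\langle Z,v\rangle$. By (c), $\langle Z,v\rangle\le\lambda_*\Omega(v)/2+\zeta\|v\|$. For $v\in\mathcal C$, apply (b). For $v\notin\mathcal C$,
$$c_0\sqrt{n/\ell}\,\|v\|_\Sigma<\|v\|_1\le\sqrt{ds/\gamma}\,\|v\|_\Sigma+\sqrt d\,\Omega(v).$$
For large $C_0$ this gives $\lambda_*\Omega(v)/2\ge\kappa\rho\|v\|_\Sigma\ge\kappa\Psi(\|v\|_\Sigma)$. Since $\mathcal B\ge0$, (5) follows. ∎

### C. Proof of Theorem 1

We work on $\mathcal E$. For a feasible $\beta$, write
$$\xi=G(\beta),\qquad \Delta=\xi-\beta^\star,\qquad t=\|\Delta\|_\Sigma,$$
so that $\|\Delta\|\le t/\sqrt\gamma$. By (6), $\lambda_0\ge2\lambda_*$ and $\zeta\le\lambda_0\sqrt s/2$. Both $\lambda_0\sqrt s$ and $\lambda_*r/\eta$ are at most $C/C_1$. When $\tau\ge C_1\lambda_0$, we also have $\mu\le\kappa\gamma/4$. We will use the following elementary fact:
$$\Psi(t)\le at\ \text{ with }\ 0\le a<\rho\quad\Longrightarrow\quad t\le a. \tag{11}$$

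**Two basic inequalities.** Adding (4) at two points gives
$$\langle q'_b-q_b,\ \xi'_b-\xi_b\rangle\ge-\mu\|\xi_b'-\xi_b\|^2. \tag{12}$$
At a zero group, $q_b$ may be any vector of norm at most $\lambda_0$. Hence (4) and (12) yield
$$\min\{P_b(\xi),\langle q_b,\xi_b\rangle\}\ge\big(\lambda_0\|\xi_b\|-\mu\|\xi_b\|^2\big)_+. \tag{13}$$

Call an inactive group *large* if $\|\xi_b\|>\tau/16$. For the other inactive groups, the right side of (13) is at least $\lambda_*\|\xi_b\|$. By Lemma 1(b), a large group has $\|\beta_b\|>\eta/16$. So there are at most $256r^2/\eta^2$ large groups, and
$$\sum_{b\text{ large}}\|\Delta_b\|\le16\min\{r\|\Delta\|/\eta,\ \|\Delta\|^2/\tau\}.$$

Let $\Pi$ denote either $\sum_{b\notin S}\langle q_b,\xi_b\rangle$ or $\sum_{b\notin S}P_b(\xi)$. By (5),
$$\mathcal L(\xi)-\mathcal L(\beta^\star)+\Pi\ge\kappa\Psi(t)-\zeta\|\Delta\|-16\lambda_*\min\{r\|\Delta\|/\eta,\ \|\Delta\|^2/\tau\}. \tag{14}$$
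If $\tau\ge C_1\lambda_0$, the last term is at most $\kappa\Psi(t)/2$. In that case
$$\mathcal L(\xi)-\mathcal L(\beta^\star)+\Pi\ge\frac\kappa2\Psi(t)-\zeta\|\Delta\|. \tag{15}$$

Now let $\beta$ be a near-KKT point, and use the first version of $\Pi$. Multiplying (2) by $D_G(\beta)^{-1}$ gives
$$\|\nabla\mathcal L(\xi)+q+m\|\le\sqrt{s/n}\le\zeta,\qquad m_j=\frac{\nu\beta_j}{G'(\beta_j)}. \tag{16}$$
By convexity, $\mathcal L(\xi)-\mathcal L(\beta^\star)\le\langle\nabla\mathcal L(\xi),\Delta\rangle$. Therefore
$$\mathcal L(\xi)-\mathcal L(\beta^\star)+\Pi+\langle m,\Delta\rangle\le\zeta\|\Delta\|-\langle q_S,\Delta_S\rangle\le(\zeta+\lambda_0\sqrt s)\|\Delta\|. \tag{17}$$

**Part (a).** Here $m=0$. Combining (14) and (17) gives $\Psi(t)\le C(\lambda_0\sqrt s+\lambda_*r/\eta)t$. Now (11) proves the claim and shows that $t<\rho$.

**Part (b).** Let $q^\star$ be the vector $q$ at $\tilde\beta^\star$. Within an active group it vanishes wherever $\beta_j^\star=0$. So (3) gives $\|q_S^\star\|\le\lambda_0\sqrt w$. By (12),
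$$-\langle q_S,\Delta_S\rangle\le\lambda_0\sqrt w\,\|\Delta\|+\mu\|\Delta\|^2 .$$
Since $t<\rho$, (15) and the first inequality in (17) give
$$\frac\kappa2t^2\le\frac{2\zeta+\lambda_0\sqrt w}{\sqrt\gamma}\,t+\frac\kappa4t^2 .$$
This proves (7). In particular, $t\le C\lambda_0\sqrt s\le\rho/2$.

We also record that $\Delta\in\mathcal C$. By (13), $\Pi\ge\lambda_0\Omega(\Delta)-\mu\|\Delta\|^2$. Combine this with (5) and (17), and use $\mu\|\Delta\|^2\le\kappa t^2$. The result is $\Omega(\Delta)\le4\sqrt s\,\|\Delta\|$. Hence $\|\Delta\|_1\le5\sqrt{ds/\gamma}\,t$, and $\Delta\in\mathcal C$.

**Part (c).** Let $\beta$ be stationary, and put $V=\nabla\mathcal L(\xi)-\nabla\mathcal L(\beta^\star)$. Then $q=Z-V$. Since $\psi$ is 1-Lipschitz, Lemma 2(a) gives
$$|\langle V,v\rangle|\le\|Xv\|\,\|X\Delta\|/n\le4\sqrt\phi\,t\,\|v\|\qquad\text{for }v\in\mathcal C. \tag{18}$$
Take $f_0=\lfloor cn/\ell\rfloor$, with $c$ small enough that every vector with at most $s+2f_0$ nonzero groups lies in $\mathcal C$.

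If $b\notin S$ and $\xi_b\ne0$, then (13) gives $\|q_b\|\ge\lambda_0-\mu\|\Delta_b\|$. Therefore
$$\tfrac34\lambda_0\le\mu\|\Delta_b\|+(\|Z_b\|-\lambda_*/2)_++\|V_b\|.$$
Take Euclidean norms over any $f\le f_0$ such groups. By Lemma 2(c), (18) and (7),
$$\lambda_0\sqrt f\le C\sqrt\phi\,(\zeta+\lambda_0\sqrt w).$$
Thus $f\le C\phi\{w+s\log(e/\delta)/\ell\}$. This is less than $f_0$ when $n\ge C_1\phi s\ell$. So the total number of selected inactive groups is less than $f_0$ and obeys the same bound.

Let $\beta'$ be a second stationary point, and put $v=\xi'-\xi$. Then $v\in\mathcal C$, $\|v\|_\Sigma\le\rho$ and $\|X\Delta\|\le2\rho\sqrt n$. Lemma 2(b), convexity and (12) give
$$\kappa\gamma\|v\|^2\le\mathcal B(\Delta,v)\le\langle\nabla\mathcal L(\xi')-\nabla\mathcal L(\xi),v\rangle=-\langle q'-q,v\rangle\le\mu\|v\|^2 .$$
Hence $v=0$.

Finally, suppose that $r\ge\|\tilde\beta^\star\|+\eta\sqrt s$. A global minimizer $\beta$ exists by compactness, and $F(\beta)\le F(\tilde\beta^\star)$. With the second version of $\Pi$, the Lipschitz property of $P_b$ gives
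$$\mathcal L(\xi)-\mathcal L(\beta^\star)+\Pi\le\lambda_0\sqrt s\,\|\Delta\|.$$
By (15) and (11), $t\le C\lambda_0\sqrt s$. So
$$\|\beta-\tilde\beta^\star\|\le\|\Delta\|/g_0\le C\eta\sqrt s\,\lambda_0/\tau<\eta\sqrt s .$$
Every global minimizer is therefore interior, and hence equals the unique stationary point. ∎

### D. Proofs of Theorem 2 and Corollary 1

Let $\beta$ be a near-KKT point with multiplier $\nu$, and keep the notation of Appendix C. Put
$$a=A\sqrt s,\qquad Q_0=1+A/\tau,\qquad \bar\nu=\nu\eta^2/\tau .$$
The conditions $\tau A\le\eta^2$ and $\tau\le\eta$ give $Q_0\le2\eta^2/\tau^2$. Hence
$$\tau^2Q_0^2\le2\eta^2Q_0^{4/3}. \tag{19}$$

**Step 1: a bound that does not involve $\nu$.** All products $q_j\xi_j$ and $m_j\xi_j$ are nonnegative. Convexity and (16) thus give
$$\mathcal L(\xi)-\mathcal L(0)\le\langle\nabla\mathcal L(\xi),\xi\rangle\le\zeta\|\xi\|-\Pi .$$
Since $\beta^\star\in\mathcal C$, we have $\|X\beta^\star\|\le2a\sqrt n$. The bounds $|L'|\le1$ and $L''\le1$ then give
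$$\mathcal L(0)-\mathcal L(\beta^\star)\le\min\{2a,\ \zeta a+2a^2\}.$$
Insert both inequalities in (15), and use $\|\xi\|\le\|\Delta\|+a$. For a constant $C'\ge1$, we obtain
$$\Psi(t)\le C'\{\Psi(a+\zeta)+\zeta t\}.$$

Suppose that $t\ge4C'(a+\zeta)$. As $\Psi(t)/t=\min\{t,\rho\}$ is nondecreasing, $\Psi(t)\ge4C'\Psi(a+\zeta)$. As $\zeta\le\rho/(4C')$, also $\Psi(t)\ge4C'\zeta t$. Together these contradict the last display. Since $\zeta\le\tau\sqrt s$, we conclude that
$$t+\|\Delta\|+\|\xi\|\le C\tau\sqrt s\,Q_0. \tag{20}$$

**Step 2: the multiplier.** Let $I=\{j:\beta_j^\star=0\}$ and $M=\sum_{j\in I}m_j\xi_j\ge0$.

For $j\notin I$, the product $m_j\Delta_j$ is negative only if $\xi_j$ lies between $0$ and $\beta_j^\star$. Consider such a $j$. If $|\beta_j|\le\eta$, then $|m_j|\le\nu\eta/g_0\le2\bar\nu$. Otherwise Lemma 1(b) gives $G'(\beta_j)\ge1/2$ and $|\beta_j|\le2|\xi_j|$, so $|m_j|\le4\nu|\beta_j^\star|$. Since $\nu A\le\bar\nu$, it follows that
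$$\langle m,\Delta\rangle\ge M-C\bar\nu\sqrt s\,\|\Delta\|.$$
Now (15) and (17) give
$$\frac\kappa2\Psi(t)+M\le C(\lambda_0+\bar\nu)\sqrt s\,t. \tag{21}$$

If $\bar\nu\le\lambda_0$, then (11) gives $t\le C\lambda_0\sqrt s$, so $\|\beta-\tilde\beta^\star\|\le C\eta\sqrt s$. By Lemma 1(b), $\|\tilde\beta^\star\|\le\eta\sqrt{ds}+2a$. Using (19), we obtain
$$\|\beta\|^2\le C\eta^2s\,Q_0^{4/3}. \tag{22}$$

If $\bar\nu>\lambda_0$, then (20) and (21) give
$$M\le C\bar\nu\,\tau s\,Q_0. \tag{23}$$
The next step shows that (22) holds in this case too.

**Step 3: the budget used by null coordinates.** Split $I$ into
$$I_1=\{j\in I:|\beta_j|\le\eta/2\},\qquad I_2=I\setminus I_1 .$$
On $I_1$, Lemma 1(a) and (b) give $m_j\xi_j=\nu\beta_j^2g(\beta_j)/G'(\beta_j)\ge\nu\beta_j^2/4$. Hence, by (23),
$$\sum_{j\in I_1}\beta_j^2\le4M/\nu\le C\eta^2s\,Q_0 .$$

On $I_2$ we have $|\xi_j|\ge g_0\eta/2\ge\tau/4$. Lemma 1(c) then gives $G'(\beta_j)\le25\pi\xi_j^2/(\tau\eta)$, and so
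$$m_j\xi_j\ge\frac{\bar\nu\tau^2}{50\pi|\xi_j|}.$$
Thus (23) bounds the reciprocals of these coordinates, while (20) bounds their squares. By Hölder's inequality,
$$|I_2|\le\Big(\sum_{j\in I_2}\xi_j^2\Big)^{1/3}\Big(\sum_{j\in I_2}\frac1{|\xi_j|}\Big)^{2/3}\le C\Big(\frac{\|\Delta\|\,M}{\bar\nu\tau^2}\Big)^{2/3}\le Cs\,Q_0^{4/3}.$$

At most $ds+|I_2|$ coordinates lie outside $I_1$, and each satisfies $\beta_j^2\le\eta^2+4\xi_j^2$. Summing, and using (19) and (20), proves (22).

By (8) and (22), $\|\beta\|\le r/2$. Hence $\nu=0$, and Theorem 1(b) gives (7). A global minimizer exists and is a KKT point. Theorem 1(c) shows that there is no other when $n\ge C_1\phi s\ell$. ∎

**Proof of Corollary 1.** Condition (6) holds for large $C_3$. We have $\tau\le\beta_{\min}\le A\le\eta$, and both $\tau^2/\beta_{\min}^2$ and $\tau/\eta$ are at most $\ell^{-1/2}$. Hence $w\le9s/\ell$. Also,
$$\|\tilde\beta^\star\|+\eta\sqrt s\le(\sqrt d+3)\eta\sqrt s\le r .$$
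Theorem 1 now gives (a). In (b),
$$(1+A/\tau)^{2/3}\le(2/C_3)^{2/3}\sqrt{n/(s\ell)},$$
so (8) holds and Theorem 2 applies. ∎

### E. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $j$ index active coordinates and $l$ inactive ones. Put
$$\theta=\frac A2\sqrt{\frac sN},\qquad \nu=\frac{5A\tau}{\eta^2},\qquad Q(\xi)=\|\xi-\beta^\star\|_\Sigma^2 .$$
The range of $N$ gives $\theta^3\ge64A\tau^2$ and $\theta\le A/24$. It also gives $\tau\le A/2$.

We minimize $H(\xi)=Q(\xi)+\nu\|G^{-1}(\xi)\|^2$ over the box
$$\mathcal U=\{\xi:\ 0\le\xi_j\le G(\eta/2),\ \ \theta/2\le\xi_l\le2\theta\}.$$
Note that $G(\eta/2)\le\tau/2$. With $\beta=G^{-1}(\xi)$, the partial derivatives are
$$\tfrac12\partial_jH=\xi_j-A+U_1+\frac{\nu\beta_j}{G'(\beta_j)},\qquad \tfrac12\partial_lH=\xi_l-U_2+\frac{\nu\beta_l}{G'(\beta_l)}.$$
On $\mathcal U$, the coupling terms satisfy
$$U_1=\frac{\sum_l\xi_l}{2\sqrt{sN}}\in\Big[\frac A8,\frac A2\Big],\qquad U_2=\frac{\sum_j(A-\xi_j)}{2\sqrt{sN}}\in\Big[\frac{3\theta}4,\theta\Big].$$
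Moreover $\tau/2<\xi_l\le\eta/12$. By Lemma 1(b), this implies $\eta/2<\beta_l\le\eta$ and $g(\beta_l)\le1/2$.

We check the four types of faces.

- At $\xi_j=0$, we have $\frac12\partial_jH\le-A/2<0$.
- At $\xi_j=G(\eta/2)$, Lemma 1(b) gives $\frac12\partial_jH\ge-A+\nu\eta^2/(4\tau)=A/4>0$.
- At $\xi_l=2\theta$, we have $\frac12\partial_lH\ge\theta>0$.
- At $\xi_l=\theta/2$, Lemma 1(c) gives $\frac12\partial_lH\le-\theta/4+5\pi A\tau^2/\theta^2<0$, since $64>20\pi$.

So every minimizer of $H$ on $\mathcal U$ is interior. Choose one, $\xi^0$, and define $\beta^0=G^{-1}(\xi^0)$ and $r=\|\beta^0\|$. Then $\eta\sqrt N/2\le r\le\eta\sqrt{N+s}$. Also $3\|\tilde\beta^\star\|\le6\eta\sqrt s\le r$.

If $\xi\in\partial\mathcal U$ and $\|G^{-1}(\xi)\|\le r$, then
$$Q(\xi)\ge H(\xi)-\nu r^2>H(\xi^0)-\nu r^2=Q(\xi^0).$$
The population risk is $R(\beta)=\mathbb E\,L\big(\sqrt{1+Q(G(\beta))}\,Y\big)$ with $Y\sim N(0,1)$. It is strictly increasing in $Q$. By compactness, $R$ exceeds $R(\beta^0)$ by a positive margin on the feasible part of $G^{-1}(\partial\mathcal U)$.

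By the uniform law of large numbers and $\lambda\to0$, $F$ converges to $R$ uniformly on the ball, in probability. With probability tending to one, a minimizer of $F$ over the feasible part of $G^{-1}(\mathcal U)$ therefore avoids $G^{-1}(\partial\mathcal U)$. It is a local minimizer of (1) with the stated property.

Finally, $\nabla H(\xi^0)=0$ shows that $\nabla R(\beta^0)$ is a negative multiple of $\beta^0$. Since $\|\tilde\beta^\star\|<\|\beta^0\|$, this proves the last claim of Remark 4. ∎

**Proof of Proposition 2.** (a) By Stein's identity, $-\partial_j\mathcal L(0)=n^{-1}\sum_i\psi(y_i)x_{ij}$ has mean $\beta_j^\star\,\mathbb E\psi'(y)\in[0,\lambda_0/2]$. A sub-Gaussian union bound gives $\|\nabla\mathcal L(0)\|_\infty<\lambda_0$ with probability at least $1-\delta$. Equivalently, $\|\nabla\widehat R_n(0)\|_\infty<\lambda$. So the origin is stationary and a strict local minimizer.

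By Lemma 1, $|\tilde\beta_j^\star|\le\eta$, so $\tilde\beta^\star$ is feasible. Also $\lambda\eta\le\lambda_0\tau$. On $\mathcal E$, apply (5) with $v=-\beta^\star$, noting that $A\sqrt s\le\rho$ and $\zeta\le\kappa A\sqrt s/2$. This gives
$$F(0)-F(\tilde\beta^\star)\ge\kappa sA^2-\zeta A\sqrt s-s\lambda_0\tau\ge s\lambda_0(\kappa\lambda_0/8-\tau).$$
The right side is positive when $c<\kappa/8$.

(b) Work on $\mathcal E$. If $\|\Delta\|\ge A\sqrt s/2$, the claim holds because $A\ge\tau\ge\lambda_0$. Otherwise at least $s/2$ active coordinates have $|\Delta_j|\le A/\sqrt2$, so that $0<\xi_j\le2A$. For each of them, (3) gives $|q_j|\ge\lambda_0\tau^2/(18\pi A^2)$. On the other hand, $q=Z-V$. Lemma 2(c) and (18), which does not use $n\ge C_1\phi s\ell$, give $\|q_S\|\le\zeta+4\|\Delta\|$. Comparing the two bounds proves the claim. ∎

### F. Proof of Theorem 3

The projection $\pi_r$ multiplies its argument by a positive scalar, which leaves the subdifferential of $\sum_b\|\beta_b\|$ unchanged. Hence, with $D_k=\beta^{(k+1)}-\beta^{(k)}$,
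$$\nabla\widehat R_n(\beta^{(k)})+D_k/h+\lambda z+\nu\beta^{(k+1)}=0,$$
where $z$ and $\nu$ are admissible in (2) at $\beta^{(k+1)}$.

This identity has two consequences. The left side of (2) at $\beta^{(k+1)}$ has norm at most $2\|D_k\|/h$. Also, the update is the exact proximal step for (1), so
$$F(\beta^{(k+1)})\le F(\beta^{(k)})-\|D_k\|^2/(2h).$$

Summing over the first $k$ steps, the shortest one ends at a point whose squared residual is at most $8\{F(\beta^{(0)})-\min F\}/(hk)$. For the stated $k$ this point is near-KKT, and Theorem 2 gives (a).

The same sum shows that $D_k\to0$. All late iterates are thus near-KKT, and have $\nu=0$ by Theorem 2. The subdifferential has a closed graph, so every cluster point is stationary. Uniqueness and compactness give (b). ∎
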